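\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}_{\M}}
\newcommand{\divM}{\operatorname{div}_{\M}}

\title{Sharp Terminal Accuracy of Diffusion and Flow-Matching\\
Samplers by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion or flow-matching sampler can pass from a switching scale $a$ to
any lower noise floor $\varepsilon$ with one fitted denoising step. For a
positive $C^2$ density on a closed $C^4$ manifold, Zhang (2026) proved that
this step has exact-input $W_2$ error $O(a^2-\varepsilon^2)$, and error
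$\Theta(a^2)$ when $\varepsilon=0$. That proof combines Laplace asymptotics,
tubular projection, Brownian motion on the manifold, and heat-flow transport.
We give a short proof that needs none of them. The step is an Euler step of the
probability flow, so its error is controlled by the acceleration of that flow.
An integration by parts on the manifold, together with the fact that the
manifold leaves its tangent planes quadratically, bounds the acceleration in
$L^2$ uniformly in the noise level. The same integration by parts gives the
lower bound. The resulting statement is also stronger: the error is
$\Theta((a-\varepsilon)^2)$ at every floor, with explicit constants, for
positive $C^1$ densities on closed $C^2$ manifolds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion and flow-matching samplers follow a family of noised laws $p_\sigma$
toward the data law $p_0$. When the data lie on a manifold, the score blows up
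as $\sigma\to0$. A common remedy is to stop integrating at a scale $a>0$ and
jump to the requested floor $\varepsilon\in[0,a]$ by
\begin{equation}
T_{a\to\varepsilon}(x)
:=\frac{\varepsilon}{a}\,x+\Big(1-\frac{\varepsilon}{a}\Big)D(x,a),
\label{eq:map}
\end{equation}
where $D$ is the posterior-mean denoiser. This \emph{fitted terminal map} is
the deterministic DDIM update \citep{song2021ddim}.

\citet{zhang2026} studies which samplers remain accurate as $\varepsilon\to0$.
The central quantitative result of that paper, and the subject of this one, is
its smooth-manifold completion theorem (Theorem~2 there, with sharpness in
Proposition~5). For a positive $C^2$ density on a compact boundaryless $C^4$
manifold of positive reach and positive dimension, and for small $a$, it states
\begin{equation}
W_2\big((T_{a\to\varepsilon})_\#p_a,p_\varepsilon\big)\le C(a^2-\varepsilon^2),
\qquad
W_2\big((T_{a\to0})_\#p_a,p_0\big)\ge ca^2,
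\label{eq:zhang}
\end{equation}
together with a Lipschitz extension to inexact input. The qualitative
asymptotic-preservation criterion, the higher-order maps, and the Gaussian
classification in that paper are separate results, which we neither use nor
revisit.

The only proof of \eqref{eq:zhang} that we know is the original one. It compares
$D$ with the nearest-point projection by uniform Laplace estimates in charts,
expands the projection, couples the result to Brownian motion on the manifold,
and bounds the Wasserstein speed of the heat flow. Positive floors need a
further Gaussian splitting, and the lower bound needs a second Laplace analysis.

We replace these steps by one exact formula for the acceleration of the
probability flow. The acceleration is $\sigma^{-1}$ times a cubic posterior
moment of the noise. After an integration by parts, every term in that moment
contains either a factor $\sigma$ or the normal part of an averaged chord of the
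manifold, divided by $\sigma$. Posterior chords have length of order $\sigma$,
so their normal parts have order $\sigma^2$, and the factor $\sigma^{-1}$
cancels. The formula holds at every point and every noise level, so no
localization or tail estimate is needed.

The Euler-step viewpoint comes from earlier work. \citet{beyler2025} couple a
denoising step to the probability flow and obtain quadratic $W_2$ error for
regular densities on Euclidean space or a linear subspace. \citet{brosse2026}
express the acceleration through conditional noise moments, bound these by
Jensen's inequality, and integrate the Taylor remainder.
Proposition~\ref{prop:moment} below is a form of their identity, and we follow
their use of it. For arbitrary data their bound is of order $1/\sigma$, and
\citet{gao2026} show that the worst case in dimension $d_0$ has order
$d_0^{5/4}/\sigma$. Such bounds give only $O(a)$ at zero floor. Our addition is
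the cancellation that removes $1/\sigma$ on a closed manifold.

The remaining tools are classical. Integration by parts against a density is
the method of \citet{stein1981}; versions in local coordinates appear in the
posterior expansions of \citet{zhang2026} and \citet{rawal2026}, whereas we
apply it on the whole manifold. The chord inequality is due to
\citet{federer1959}. Independent posterior draws are used to control derivatives
along the flow by \citet{gatmiry2026}. Our lower bound keeps Zhang's idea of
measuring the second moment lost by denoising, and estimates that loss by the
Cauchy--Schwarz argument of \citet{vantrees1968}.

\paragraph{Contributions.}
(i) We prove both halves of \eqref{eq:zhang} with the divergence theorem and the
chord inequality as the only geometric inputs.
(ii) The proof shows that the probability-flow acceleration is bounded in $L^2$
down to zero noise.
(iii) With no extra work, it identifies $(a-\varepsilon)^2$ as the exact
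finite-floor order and needs two fewer derivatives of the manifold and one fewer
of the density.

\section{Preliminaries: one posterior, two geometric facts}
\label{sec:prelim}

Throughout, $\M\subset\R^{d_0}$ is a compact embedded $C^2$ manifold without
boundary, of dimension $d\ge1$, and $p_0=f\,\vol$ is a probability law with
$f\in C^1(\M)$ strictly positive. The manifold need not be connected or
orientable. We write $|\cdot|$ for the Euclidean norm and
$\|U\|_r=(\E|U|^r)^{1/r}$. The distance $W_2(\mu,\nu)$ is the infimum of
$\|U-U'\|_2$ over all couplings $U\sim\mu$, $U'\sim\nu$, and $T_\#\mu$ is the
law of $T(U)$.

\paragraph{Noised laws and the probability flow.}
Let $X_0\sim p_0$ and $Z\sim\mathcal N(0,I)$ be independent, and let $p_\sigma$
be the law of $X_\sigma=X_0+\sigma Z$. For $\sigma>0$, set
\[
D(x,\sigma)=\E[X_0\mid X_\sigma=x],
\qquad
\eta(x,\sigma)=\E[Z\mid X_\sigma=x]=\frac{x-D(x,\sigma)}{\sigma}.
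\]
The probability flow is $x'(\sigma)=\eta(x(\sigma),\sigma)$
\citep{song2021sde}, and \eqref{eq:map} is its Euler step:
\begin{equation}
T_{a\to\varepsilon}(x)=x-(a-\varepsilon)\,\eta(x,a).
\label{eq:euler}
\end{equation}
We use the standard fact that $x(a)\sim p_a$ implies $x(\sigma)\sim p_\sigma$
for all $\sigma>0$. Indeed, $\eta$ is smooth and grows at most linearly in $x$,
since $D$ is bounded, so the flow exists on $(0,\infty)$. Differentiating the
Gaussian kernel gives $p_\sigma\eta=-\sigma\nabla p_\sigma$ and
$\partial_\sigma p_\sigma=\sigma\Delta p_\sigma$. Hence
$\partial_\sigma p_\sigma+\operatorname{div}(p_\sigma\eta)=0$, and Liouville's
formula shows that $p_\sigma(x(\sigma))\det(\partial x(\sigma)/\partial x(a))$
is constant in $\sigma$.

\paragraph{The posterior and the centered noise.}
For fixed $\sigma>0$, let $\E_x$ denote expectation given $X_\sigma=x$. It is
integration over $u\in\M$, the value of $X_0$, against the normalized form of
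the weight $\rho$, where
\begin{equation}
\rho(u)=f(u)\,e^{-|Z|^2/2},
\qquad
Z=\frac{x-u}{\sigma},
\qquad
\xi:=Z-\eta(x,\sigma)=\frac{D(x,\sigma)-u}{\sigma}.
\label{eq:posterior}
\end{equation}
The \emph{centered noise} $\xi$ satisfies $\E_x\xi=0$. Under $\E_x$, quantities
such as $Z$ and $\xi$ are functions of $u$. Under $\E$ and $\|\cdot\|_r$, they
are evaluated at $(u,x)=(X_0,X_\sigma)$, so that $Z$ is again standard Gaussian
and independent of $X_0$.

\paragraph{The chord inequality.}
Let $P=P_u$ be the orthogonal projection onto $T_u\M$, and let $P^\perp=I-P$.
There is a constant $\kappa<\infty$ such that
\begin{equation}
|P_u^\perp(u'-u)|\le\frac{\kappa}{2}\,|u'-u|^2
\qquad\text{for all }u,u'\in\M.
\label{eq:chord}
\end{equation}
For pairs closer than some fixed $\delta>0$, this follows from Taylor's theorem
and compactness. For all other pairs it holds with $\kappa=2/\delta$. One may
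take $\kappa=1/\operatorname{reach}(\M)$ \citep[Theorem~4.18]{federer1959}.

\paragraph{The divergence theorem.}
For a $C^1$ field $V:\M\to\R^{d_0}$, not necessarily tangent, put
$\divM V=\sum_{i=1}^d e_i\cdot\partial_{e_i}V$, where $(e_i)$ is an orthonormal
basis of $T_u\M$. Let $H$ be the mean-curvature vector, that is, the trace of
the second fundamental form. It is continuous, and
\begin{equation}
\int_\M\big(\divM V+H\cdot V\big)\,\dd\vol=0
\label{eq:div}
\end{equation}
\citep[\S7]{simon1983}. The integrand equals $\divM(PV)$, so this is the usual
divergence theorem for a tangent field.

\section{Fitted terminal maps on closed manifolds}
\label{sec:fitted}

Besides the dimensions and $\kappa$, our bounds involve two numbers, $B$ and $v$:
\[
b:=\nabla_\M\log f+H,
\qquad
B:=\max_\M|b|<\infty,
\qquad
v:=\E|X_0-\E X_0|^2>0.
\]
We also set
\begin{equation}
A:=8\kappa(d_0+3)^2+4(\kappa+B)(d_0+3).
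\label{eq:A}
\end{equation}

\begin{theorem}[Two-sided finite-floor completion]
\label{thm:main}
For every $a>0$ and $0\le\varepsilon\le a$,
\begin{equation}
\frac{d^2\,(a-\varepsilon)^2}{2(d+a^2B^2)\sqrt{v+d_0\varepsilon^2}}
\;\le\;
W_2\big((T_{a\to\varepsilon})_\#p_a,p_\varepsilon\big)
\;\le\;\frac A2\,(a-\varepsilon)^2.
\label{eq:main}
\end{equation}
If $K_{a,\varepsilon}$ is a global Lipschitz constant of $T_{a\to\varepsilon}$
and $q$ has finite second moment, then
\begin{equation}
W_2\big((T_{a\to\varepsilon})_\#q,p_\varepsilon\big)
\le K_{a,\varepsilon}W_2(q,p_a)+\frac A2\,(a-\varepsilon)^2.
\label{eq:transfer}
\end{equation}
The proof is in Appendix~\ref{app:completion}.
\end{theorem}

Since $(a-\varepsilon)^2\le a^2-\varepsilon^2$, the theorem contains Theorem~2
and Proposition~5 of \citet{zhang2026} in full. For any $a_0>0$, the bounds
\eqref{eq:zhang} hold for $a\le a_0$ with
\[
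C=\frac A2,\qquad c=\frac{d^2}{2(d+a_0^2B^2)\sqrt v}.
\]
The two sides of \eqref{eq:main} agree up to constants throughout
$0\le\varepsilon\le a\le a_0$. In particular, the error is of smaller order than
$a^2-\varepsilon^2$ as $\varepsilon/a\to1$.

\paragraph{Completing a base solver.}
Suppose a solver with resolution $h$ has $W_2$ error $O(h^p)$ uniformly over
its scales $\sigma\ge a$, and that its output law $q$ at scale $a$ satisfies
$\sup_\varepsilon K_{a,\varepsilon}W_2(q,p_a)=O(h^p)$. By \eqref{eq:transfer},
appending the fitted map gives error $O(h^p)$ at every floor when
$a=O(h^{p/2})$. This is Zhang's rule for the switching scale.

\section{Bounded acceleration of the probability flow}
\label{sec:acceleration}

Theorem~\ref{thm:main} rests on three short calculations, valid for every
$x\in\R^{d_0}$ and $\sigma>0$. The first uses no geometry and is the identity
of \citet[Appendix~C.2]{brosse2026} in the present notation.

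\begin{proposition}[Acceleration as a noise moment]
\label{prop:moment}
Every probability-flow trajectory satisfies
$\sigma x''(\sigma)=\E_{x(\sigma)}[(Z\cdot\xi)\,\xi]$.
\end{proposition}

To gain a factor $\sigma$ on the right, define
\[
G:=PZ+\sigma b,\qquad R:=\sigma^{-1}P^\perp\xi .
\]
Splitting $Z$ into its tangential and normal parts gives
\begin{equation}
Z\cdot\xi=G\cdot\xi+\sigma\,(Z\cdot R-b\cdot\xi).
\label{eq:split}
\end{equation}
The divergence theorem evaluates the contribution of $G$, and the chord
inequality shows that $R$ is of order one.

\begin{proposition}[Tangential part]
\label{prop:stein}
$\E_x[G\cdot\xi]=d$ and $\E_x[(G\cdot\xi)\,\xi]=-\sigma\,\E_xR$.
\end{proposition}

\begin{proposition}[Normal part]
\label{prop:normal}
At every $u\in\M$, $|R|\le\frac\kappa2\big(|\xi|^2+\E_x|\xi|^2\big)$.
\end{proposition}

\begin{theorem}[Noise-uniform acceleration bound]
\label{thm:acceleration}
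Every probability-flow trajectory satisfies
\begin{equation}
x''(\sigma)=\E_{x(\sigma)}\big[(Z\cdot R)\,\xi-R-(b\cdot\xi)\,\xi\big].
\label{eq:acceleration}
\end{equation}
If $x(a)\sim p_a$, then $\|x''(\sigma)\|_2\le A$ for all $\sigma>0$.
\end{theorem}

All four statements are proved in Appendix~\ref{app:acceleration}. The absence
of a boundary is used only in \eqref{eq:div}. It cannot be dropped: for the
uniform law on an interval, the zero-floor error has order $a^{3/2}$
\citep[Remark~1]{zhang2026}.

\section{Conclusion}
\label{sec:conclusion}

On a closed manifold with a positive $C^1$ density, probability-flow
trajectories have bounded mean-square acceleration even though the score is
singular. The fitted terminal map therefore has the ordinary quadratic error of
an Euler step, including when the step ends at zero noise. The variance that the
step removes gives a matching lower bound at every floor. We have not tried to
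optimize the dependence of $A$ on the ambient dimension.

\appendix

\section{Proofs for the acceleration bound}
\label{app:acceleration}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Fix $u\in\M$ and let $x=x(\sigma)$ in \eqref{eq:posterior}. Then
$\dd Z/\dd\sigma=(\eta-Z)/\sigma=-\xi/\sigma$, so
$\dd\log\rho/\dd\sigma=Z\cdot\xi/\sigma$. Since $\M$ is compact, we may
differentiate $D=\int u\rho\,\dd\vol\big/\int\rho\,\dd\vol$ under the integrals:
\[
\frac{\dd}{\dd\sigma}D(x(\sigma),\sigma)
=\E_x\Big[(u-D)\,\frac{Z\cdot\xi}{\sigma}\Big]
=-\E_x[(Z\cdot\xi)\,\xi].
\]
On the other hand, $D(x(\sigma),\sigma)=x(\sigma)-\sigma x'(\sigma)$ has
derivative $-\sigma x''(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
Now fix $x$ and $\sigma$, and differentiate in $u$. By \eqref{eq:posterior},
$\sigma(\nabla_\M\log\rho+H)=PZ+\sigma b=G$. Applying \eqref{eq:div} to
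$\rho V$ therefore gives
\[
\E_x[G\cdot V]=-\sigma\,\E_x[\divM V]
\qquad\text{for every $C^1$ field }V.
\]
The field $\xi=(D-u)/\sigma$ is affine in $u$, with $-\sigma\divM\xi=d$. Taking
$V=\xi$ proves the first identity. For the second, take $V=(e\cdot\xi)\,\xi$
with a fixed $e\in\R^{d_0}$. Since $-\sigma\nabla_\M(e\cdot\xi)=Pe$, the product
rule gives $-\sigma\divM V=e\cdot(d\,\xi+P\xi)$. As $e$ is arbitrary,
$P\xi=\xi-\sigma R$, and $\E_x\xi=0$,
\[
\E_x[(G\cdot\xi)\,\xi]=\E_x[(d+1)\,\xi-\sigma R]=-\sigma\,\E_xR.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Fix $u$ and draw $u'$ from the posterior. The mean of $u'-u$ is
$D-u=\sigma\xi$, and the mean of $|u'-u|^2$ is
$\sigma^2(|\xi|^2+\E_x|\xi|^2)$. Averaging \eqref{eq:chord} over $u'$ and using
Jensen's inequality yields
\[
\sigma^2|R|=|P_u^\perp(D-u)|
\le\frac{\kappa\sigma^2}{2}\big(|\xi|^2+\E_x|\xi|^2\big).
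\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acceleration}]
Insert \eqref{eq:split} into Proposition~\ref{prop:moment}, apply the second
identity of Proposition~\ref{prop:stein}, and divide by $\sigma$. This gives
\eqref{eq:acceleration}.

Put $g=\|Z\|_8$, so that $g^8=d_0(d_0+2)(d_0+4)(d_0+6)\le(d_0+3)^4$.
Conditional expectation is a contraction in every $L^r$, $r\ge1$. Hence
$\|\xi\|_8\le2g$, and Proposition~\ref{prop:normal} gives
$\|R\|_4\le\kappa\|\xi\|_8^2\le4\kappa g^2$. Because $x(\sigma)$ has the law of
$X_\sigma$, the same contraction applies to \eqref{eq:acceleration}. With
H\"older's inequality,
\[
\|x''(\sigma)\|_2
\le\|Z\|_8\|R\|_4\|\xi\|_8+\|R\|_4+B\|\xi\|_8^2
\le8\kappa g^4+4(\kappa+B)g^2\le A.
\qedhere
\]
\end{proof}

\section{Proof of the two-sided completion bound}
\label{app:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
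Run the probability flow from $x(a)=X_a$, and let $Y=T_{a\to\varepsilon}(X_a)$.
For $\varepsilon>0$, Taylor's formula and \eqref{eq:euler} give
\[
x(\varepsilon)-Y=\int_\varepsilon^a(\sigma-\varepsilon)\,x''(\sigma)\,\dd\sigma .
\]
By Minkowski's inequality and Theorem~\ref{thm:acceleration},
$\|x(\varepsilon)-Y\|_2\le A(a-\varepsilon)^2/2$. Since
$x(\varepsilon)\sim p_\varepsilon$, this proves the upper bound in
\eqref{eq:main}. It extends to $\varepsilon=0$ because $Y$ and $X_\varepsilon$
are affine, hence $L^2$-continuous, in $\varepsilon$.

\emph{Inexact input.}
Applying $T_{a\to\varepsilon}$ to both coordinates of any coupling of $q$ and
$p_a$ shows that
$W_2((T_{a\to\varepsilon})_\#q,(T_{a\to\varepsilon})_\#p_a)
\le K_{a,\varepsilon}W_2(q,p_a)$.
The triangle inequality then gives \eqref{eq:transfer}.

\emph{Lower bound.}
Take $\xi$ and $G$ at $\sigma=a$. Since $Z$ is independent of $X_0$, we have
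$\|G\|_2^2=d+a^2\E|b(X_0)|^2\le d+a^2B^2$. The first identity of
Proposition~\ref{prop:stein} gives $d=\E[G\cdot\xi]\le\|G\|_2\|\xi\|_2$, so
\begin{equation}
\|\xi\|_2^2\ge\frac{d^2}{d+a^2B^2}.
\label{eq:vantrees}
\end{equation}
By \eqref{eq:euler}, $X_\varepsilon=Y-(a-\varepsilon)\xi$, and $\xi$ is
orthogonal in $L^2$ to all square-integrable functions of $X_a$. With
$m=\E X_0$, it follows that
\[
v+d_0\varepsilon^2=\|X_\varepsilon-m\|_2^2
=\|Y-m\|_2^2+(a-\varepsilon)^2\|\xi\|_2^2 .
\]
The norms $\|X_\varepsilon-m\|_2$ and $\|Y-m\|_2$ depend only on the two
marginal laws. The reverse triangle inequality, applied to an arbitrary coupling
of these laws, therefore gives
\[
W_2\big((T_{a\to\varepsilon})_\#p_a,p_\varepsilon\big)
\ge\|X_\varepsilon-m\|_2-\|Y-m\|_2
=\frac{(a-\varepsilon)^2\|\xi\|_2^2}{\|X_\varepsilon-m\|_2+\|Y-m\|_2}
\ge\frac{(a-\varepsilon)^2\|\xi\|_2^2}{2\sqrt{v+d_0\varepsilon^2}} .
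\]
Substituting \eqref{eq:vantrees} completes the proof.
\end{proof}

\end{document}
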